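# The Cost of Privately Releasing Nearest-Neighbor Weights on Nested Public Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

A private dataset can be represented by public points, each weighted by the fraction of private records nearest to it. To decide how many public points to use, Wang et al. privatize these weights for $k$ prefixes of a list of $m$ public points, with noise proportional to $k$. We determine how far this noise can be reduced in the worst case over lists. Suppose that $\varepsilon\le1$ and that $n\ge m/\varepsilon$ private records lie in a $d$-dimensional affine subspace, which the public points may leave. We measure the root mean squared error per weight in units of $1/(\varepsilon n)$. Our main contributions are (i) noise $O(\sqrt{kd\log m})$ always suffices, while for fixed $\eta>0$ and $k\le m^{1-\eta}$, noise $\Omega(\sqrt k)$ is necessary already in $\mathbb R^3$; (ii) for all $m$ prefixes, the optimal noise is at most polylogarithmic for $d=1$, is $\sqrt m\,e^{-\Theta(\sqrt{\log m})}$ for $d=2,3$, and is $\sqrt m$ up to logarithmic factors for each fixed $d\ge4$. The lower bounds hold even if only the weighted means are released. They concern the noise added to the hybrid quantities, not the bias of those quantities.

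**Index Terms:** differential privacy; hybrid datasets; M-estimators; Voronoi diagrams; discrepancy

## 1 Introduction

When some patients consent to publish their records, a curator can describe the other patients by attaching private weights to the public records. Wang et al. [1] weight each public point by the fraction of private records for which it is the nearest neighbor. They perturb these weights under differential privacy (DP) [2] and, following Lei [3], analyze the resulting M-estimators. The same noisy histogram is the main step of Private Evolution [4; 5].

To select a public subset, Algorithm 2 of [1] sorts the public points and examines $k$ prefixes of the list. The weights change with the prefix, because private records move to newly admitted points. Step 4 of that algorithm therefore computes $k$ histograms and gives each a $1/k$ share of its privacy budget. The authors ask how the budget could be spent more effectively. A large saving seems plausible, since the subsets are nested and each insertion creates only one convex cell.

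Earlier work does not decide whether such a saving exists. Without any geometry, composition reduces the factor $k$ to about $\sqrt k$ under approximate DP [6], and Hardt and Talwar [7] obtained comparable bounds under pure DP on finite domains. In fixed dimension, geometry usually helps much more. Prefix counts need only polylogarithmic noise [8; 9]. In the work closest to ours, Muthukrishnan and Nikolov [10] showed that halfspace counts on $m$ locations in $\mathbb R^d$ have optimal noise $m^{1/2-1/(2d)}$ under approximate DP. Reconstruction attacks [11; 12] force noise $\sqrt N$ for $N$ suitable subsets of $N$ locations. But cutting out each subset separately takes about $N^2$ public points, which gives only $m^{1/4}$. Allen et al. [13] studied Voronoi diagrams under worst-case insertion orders, counting structural changes rather than the cost of privacy.

We show that the exponent is $1/2$ as soon as the private records span a plane. The table gives the optimal worst-case noise of $\varepsilon$-DP weights for all $m$ prefixes, for $\varepsilon\le1$, $n\ge m/\varepsilon$ and large $m$.

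| Dimension of the private sample space | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | – | $C\log^{3/2}m$ |
| $d=2,3$ | $\sqrt m\,e^{-C\sqrt{\log m}}$ | $\sqrt m\,e^{-c\sqrt{\log m}}$ |
| $d\ge4$ | $c\sqrt m/\log^{3/2}m$ | $C\sqrt{dm\log m}$ |

The two lower bounds use public points in $\mathbb R^3$ and $\mathbb R^5$, respectively. Our main technical contributions are (i) an insertion order that realizes a tensor product of Hadamard designs with a nearly linear number of public points (Section 4), and (ii) a cancellation argument showing that its loss of $e^{\Theta(\sqrt{\log m})}$ is unavoidable for $d\le3$ (Section 3). Section 5 shows that sorting by weight, as in [1], does not avoid the lower bounds, whereas a mild shuffle does. Section 6 discusses limitations.

## 2 Preliminary

### 2.1 Setting of the problem

We treat the data as already rescaled, and normalize all points to lie in the Euclidean unit ball of $\mathbb R^p$. The public dataset is a list $E=(y_1,\dots,y_m)$ of $m\ge2$ distinct points. The private dataset is $D\in\mathcal X^n$, where $\mathcal X$ is the intersection of the ball with a known affine subspace of dimension $d\ge1$. The case $d=p$ is allowed.

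For nonempty $I\subseteq[m]$, let $\pi_I(x)$ be the index $i\in I$ minimizing $\|x-y_i\|$, with ties going to the smallest index. Write $\pi_t=\pi_{[t]}$. The *weights* and the *mean* of the $t$-th prefix are

$$w_{t,i}(D)=\frac{|\{x\in D:\pi_t(x)=i\}|}{n},\qquad \theta_t(D)=\sum_{i\le t}w_{t,i}(D)\,y_i,$$

where records are counted with multiplicity. The mean is the noiseless hybrid M-estimator of [1] for the squared loss. We wish to release these quantities for all $t$ in a given set $T\subseteq[m]$ of size $k$.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $L=1+\lceil\log_2m\rceil$. The positive constants $c,C$ may change between occurrences and are absolute unless they carry a subscript.

### 2.2 Differential Privacy

**Definition 1. (Differential Privacy [2; 6])** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)+\delta$ for every event $S$ and all $D,D'$ differing in one record. It is $\varepsilon$-DP if this holds with $\delta=0$.

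**Definition 2. (Noise level)** The *noise level* of a mechanism is $\varepsilon n$ times its largest root mean squared error, over all $D\in\mathcal X^n$ and all scalar coordinates to be released.

With budget $\varepsilon$, Step 4 of Algorithm 2 in [1] has noise level $2\sqrt2\,k$ for the weights.

### 2.3 Factorization norm

For a matrix $A$, let $\gamma_2(A)$ be the minimum, over factorizations $A=UV$, of the largest Euclidean row norm of $U$ times the largest column norm of $V$. We use the following standard properties; see [14].

- **(F1)** $\gamma_2$ is a norm. It is unchanged by transposition or by repeating rows or columns, and deleting them cannot increase it.
- **(F2)** $\gamma_2(A)$ is at most the largest column norm of $A$, and at most its largest row norm.
- **(F3)** The entrywise product satisfies $\gamma_2(A\circ B)\le\gamma_2(A)\gamma_2(B)$.
- **(F4)** If the rows of $A$ are partitioned into matrices $A_j$, then $\gamma_2(A)^2\le\sum_j\gamma_2(A_j)^2$.
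- **(F5)** If every row of $B$ is a combination of rows of $A$ with absolute coefficient sum at most $\lambda$, then $\gamma_2(B)\le\lambda\gamma_2(A)$.
- **(F6)** If $A$ has at most $m$ rows, has entries in $[-1,1]$, and each column changes value at most $J$ times from top to bottom, then $\gamma_2(A)\le(2J+1)L$.

For (F6), each prefix of $[m]$ is a disjoint union of at most $L$ dyadic intervals, and each index lies in at most $L$ of them. So the matrix of prefix indicators has $\gamma_2\le L$, and (F5) applies to the transpose.

Let $\Phi(i)=(e_i,y_i)\in\mathbb R^{m+p}$, where $e_i$ is a standard basis vector. The *path matrix* $W_T$ has a column for each $x\in\mathcal X$, formed by concatenating $\Phi(\pi_t(x))$ over $t\in T$. Averaging its columns over $D$ gives all the weights and means.

The functions $\|x-y_i\|^2-\|x-y_j\|^2$ are affine in $x$. Any $h$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign vectors. Hence there are at most $m^{2d}$ patterns of distance comparisons, and $W_T$ has at most $m^{2d}$ distinct columns.

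## 3 DP Weights on Nested Subsets

### 3.1 A General Mechanism

Bounds of the following type are familiar [7; 15; 16], and we claim no novelty for it. We include a proof because we need pure DP together with a guarantee for each coordinate.

**Lemma 1.** *If $A$ has $N$ distinct columns $A_x$, then $\frac1n\sum_{x\in D}A_x$ has an $\varepsilon$-DP release with noise level at most $C\gamma_2(A)\sqrt{\log(2N)}$.*

**Proof.** Write $A=UV$, where $V$ has at most $N$ distinct columns, all of norm at most $1$, and the rows of $U$ have norm at most $\gamma_2(A)$. The set $K=\operatorname{conv}\{V_x-V_{x'}\}$ is symmetric and has radius at most $2$. Put $\omega=2\sqrt{2\log(2N)}\ge2$. For a standard Gaussian vector $G$, we have $\mathbb E\sup_{v\in K}\langle G,v\rangle\le\omega$.

Let $\sigma=4\omega/\varepsilon$ and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. McMullen's inequality [17], in its Gaussian form [18; 19], states that every compact convex set $B$ satisfies

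$$\int\sup_{v\in B}\varphi(z-v)\,dz\le\exp\Big(\sigma^{-1}\,\mathbb E\sup_{v\in B}\langle G,v\rangle\Big).\tag{1}$$

Define $f(z)=\sup_{s\ge0}\sup_{v\in sK}e^{-\varepsilon s}\varphi(z-v)$. Since $sK$ increases with $s$,

$$\varphi(z)\le f(z)\le\int_0^\infty\varepsilon e^{-\varepsilon s}\sup_{v\in sK}\varphi(z-v)\,ds.$$

By (1), $1\le\int f<\infty$. Draw $Z$ with density proportional to $f$ and release $U(\sum_{x\in D}V_x+Z)/n$. This is $\varepsilon$-DP, because $sK+K=(s+1)K$ gives $f(z+v)\ge e^{-\varepsilon}f(z)$ for all $v\in K$.

For a unit vector $u$, we have $e^{\langle u,z\rangle/\sigma}\varphi(z-v)=e^{\langle u,v\rangle/\sigma+1/2}\varphi(z-v-\sigma u)$. Using (1) again,

$$\mathbb E\,e^{\langle u,Z\rangle/\sigma}\le e^{1/2}\int_0^\infty\varepsilon\, e^{-\varepsilon s+2s/\sigma+\omega s/\sigma}\,ds\le2e^{1/2}.$$

Since $t^2\le e^t+e^{-t}$, we get $\mathbb E\langle u,Z\rangle^2\le7\sigma^2$. Applying this to the rows of $U$ completes the proof. ∎

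**Proposition 1.** *For every $E$ and $T$, the weights and means have an $\varepsilon$-DP release with noise level at most $C\sqrt{kd\log m}$. If $d=1$, the weights of all prefixes have one with noise level at most $C\log^{3/2}m$.*

**Proof.** By (F2), $\gamma_2(W_T)\le\sqrt{2k}$. If $d=1$, the comparison patterns divide $\mathcal X$ into at most $m^2$ consecutive pieces, and each set $\{x:\pi_t(x)=i\}$ is an interval. So (F6), applied to the transpose, bounds $\gamma_2$ of the weight rows by $CL$. Lemma 1 gives both claims. ∎

### 3.2 An Additional Saving in Dimensions Two and Three

A three-dimensional polyhedron with $b$ facets has $O(b)$ vertices. This fails in dimension four, and it is the source of the threshold in our results. The next lemma combines a known bound on arrangements of polyhedra (see the survey [20]) with a standard packing argument [21].

**Lemma 2.** *Let $d\le3$. Let the rows of $A$ be the indicators of $R$ subsets of $\mathbb R^d$, each defined by at most $b$ affine inequalities, strict or not, where $b\ge1$. Then*

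$$\gamma_2(A)^2\le C\,b^{1/4}R^{3/4}\log^3(2R).$$

**Proof.** We may take $d=3$. We first show that any $s\ge1$ of the sets, say $P_1,\dots,P_s$, produce at most $Cbs^3$ membership patterns.

Choose one witness point for each pattern. Without changing the patterns of the witnesses, shift and perturb the inequalities so that no witness lies on a bounding plane and all the planes are in general position. Add a large generic tetrahedron $P_0$ containing the witnesses. It suffices to count the components of $\operatorname{int}P_0\setminus\bigcup_j\partial P_j$.

Fix a generic height function, and let $v$ be a lowest point of the closure of a component. Call a plane *active* if it passes through $v$ and bounds some $P_j$ whose closure contains $v$. Near $v$, all boundaries lie in active planes. So near $v$ the component contains one of the open cones cut out by these planes. With fewer than three active planes, the closure of that cone would contain a nonhorizontal line through $v$, contradicting the choice of $v$.

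Thus exactly three planes are active, and $v$ is a vertex of the intersection of at most three closed polyhedra $\overline{P_j}$. Each such intersection has $O(b)$ vertices by Euler's formula, and each $v$ serves at most eight components. This proves the count.

If $b\ge R$, the lemma follows from (F2). Otherwise let $\beta=(b/R)^{1/4}$, and take a maximal set of columns at pairwise Hamming distance greater than $\beta R$. By the count, its size $\nu$ is at most $CR^4$. Sample $s=1+\lceil2\beta^{-1}\log\nu\rceil$ rows independently and uniformly. Two given columns of this set agree on all sampled rows with probability at most $e^{-\beta s}<\nu^{-2}$. Hence some sample distinguishes all $\nu$ columns, and

$$\nu\le Cbs^3\le Cb\beta^{-3}\log^3(2R).$$

Replace each column of $A$ by a nearest column of the set, obtaining $A'$. By (F1) and (F2), $\gamma_2(A')\le\sqrt\nu$ and $\gamma_2(A-A')\le\sqrt{\beta R}$. Finally, $b\beta^{-3}=\beta R=b^{1/4}R^{3/4}$. ∎

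Lemma 2 gives no saving when applied directly, since a Voronoi cell may have about $m$ facets. We therefore write the indicator of a cell as a product over time scales and center each factor at $1/2$. The fully centered product has tiny entries. Every other term omits one time scale, and that gap makes Lemma 2 effective.

**Proposition 2.** *If $d\le3$, then for every $p$ and every list $E$,*

$$\gamma_2(W_{[m]})\le C\sqrt m\,e^{-c\sqrt{\log m}}.$$

*The weights and means of all prefixes have an $\varepsilon$-DP release whose noise level obeys a bound of the same form.*

**Proof.** By (F2), we may assume that $m$ is large. Set

$$a=\Big\lfloor\sqrt{(\log_2m)/33}\Big\rfloor\ge1,\quad\lambda=2^a,\quad J=2a,\quad b_j=\lambda^{1+16j}\quad(0\le j\le J).$$

Then $b_J\le m$ and $J\le L$. Divide $[m]$ into consecutive *$j$-blocks* of length $b_j$, the last possibly shorter. These partitions are nested, and there are at most $2m/b_j$ blocks at level $j$. Let $I_j(t)$ consist of the indices up to $t$ in the $j$-block of $t$, and put $I_{J+1}(t)=[t]$.

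*Step 1: the expansion.* Consider matrices with columns $x\in\mathcal X$ and rows $(t,i)$, where $t\in[m]$ and $i\in I_0(t)$. Define their entries by

$$Q_j=\mathbb 1\{\pi_{I_j(t)}(x)=i\}\quad(0\le j\le J+1),\qquad M_j=\mathbb 1\{\pi_{I_j(t)}(x)\in I_{j-1}(t)\}\quad(1\le j\le J+1).$$

Then $Q_j=Q_{j-1}\circ M_j$. The matrix $M_j$ does not depend on $i$. It is nondecreasing in $t$ within each $(j-1)$-block, because there $I_{j-1}(t)$ grows while $I_j(t)\setminus I_{j-1}(t)$ stays fixed.

Put $S_j=M_j-\frac12$ for $j\le J$, and $S_{J+1}=M_{J+1}$. Substituting $Q_j=\frac12Q_{j-1}+Q_{j-1}\circ S_j$ for $j=J,\dots,1$ gives

$$Q_{J+1}=Q_0\circ S_1\circ\dots\circ S_{J+1}+\frac12\sum_{j=1}^JQ_{j-1}\circ S_{j+1}\circ\dots\circ S_{J+1}.\tag{2}$$

*Step 2: bounding the terms.* Each column of the first term has at most one nonzero entry for each $t$, of magnitude at most $2^{-J}=\lambda^{-2}$. By (F2), this term has $\gamma_2\le\lambda^{-2}\sqrt m$.

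Restrict the $j$-th summand to the rows with $t$ in one $j$-block. There $Q_{j-1}$ has at most $\lambda b_j$ rows, each defined by at most $b_{j-1}=\lambda^{-16}b_j$ inequalities. By Lemma 2, its restriction has $\gamma_2^2\le CL^3b_j\lambda^{-3}$.

Each of $S_{j+1},\dots,S_{J+1}$ is monotone in $t$ on this block, so their product changes value at most $J$ times in each column. By (F1) and (F6), the restricted product has $\gamma_2\le CL^2$. Now (F3), followed by (F4) over the blocks, shows that the whole summand has $\gamma_2^2\le CL^7m\lambda^{-3}$. Summing in (2),

$$\gamma_2(Q_{J+1})\le CL^5\sqrt m\,\lambda^{-3/2}.\tag{3}$$

*Step 3: the path matrix.* Let $t'=\min I_0(t)-1$. Then

$$\Phi(\pi_t(x))=\sum_{i\in I_0(t)}\Phi(i)\,\mathbb 1\{\pi_t(x)=i\}+\Phi(\pi_{t'}(x))\,\mathbb 1\{\pi_t(x)\le t'\},$$

where the last term is zero if $t'=0$. By (F5) and (3), the sum contributes a matrix with $\gamma_2\le CL^5\sqrt{m/\lambda}$.

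On a $0$-block, $\Phi(\pi_{t'}(x))$ does not depend on $t$, so it forms a matrix with $\gamma_2\le\sqrt2$. The indicator multiplying it is monotone in $t$ there. By (F6), (F3) and (F4), the last term contributes at most $CL\sqrt{m/\lambda}$.

Thus $\gamma_2(W_{[m]})\le CL^5\sqrt{m/\lambda}$. Since $\lambda\ge e^{c\sqrt{\log m}}$, the powers of $L$, including the factor from Lemma 1, are absorbed by decreasing $c$. ∎

## 4 Lower Bounds for Releasing Nested Subsets under DP

### 4.1 Construction of the Public Dataset

We first build a list of affine functions, in which a record is assigned to the function that is largest at its location. The functions are of two kinds. A *mask* holds some records, and a *probe* collects the records that are not held.

Records lie on one or two parabolas and are indexed by digits. Masking a leading digit is cheap, because it involves few arcs, so we change those masks often. Masking a trailing digit is expensive, so we change those masks rarely. This schedule resembles digit reversal in the fast Fourier transform.

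Fix $h\in\{1,2\}$ and positive integers $a_1,\dots,a_r$ with sum $s$. Put

$$\Lambda_j=2^{a_j},\qquad\Lambda_{\le j}=\Lambda_1\cdots\Lambda_j,\qquad q_j=\Lambda_j\Lambda_{j-h}\Lambda_{j-2h}\cdots,$$

where the last product runs over positive indices and $\Lambda_{\le0}=1$.

Records are indexed by $u=(u_1,\dots,u_r)$ with $u_j\in\mathbb F_2^{a_j}$. For each residue $\kappa$ modulo $h$, let the integer $\xi_\kappa(u)$ be the lexicographic rank of $(u_j)_{j\equiv\kappa}$, smaller indices being more significant. Place record $u$ at

$$z_u=\big(\xi_\kappa(u),\,\xi_\kappa(u)^2\big)_\kappa\in\mathbb R^{2h}.$$

Fixing the digits $u_j,u_{j-h},\dots$ is equivalent to restricting $\xi_\kappa$, for $\kappa\equiv j$, to an integer interval $I=[\alpha,\beta]$. There are $q_j$ such *level-$j$ intervals*. The function

$$\psi_I=\big(\xi_\kappa-\alpha+\tfrac12\big)\big(\beta+\tfrac12-\xi_\kappa\big)$$

is affine in $z_u$. It is at least $1/4$ when $\xi_\kappa(u)\in I$, and at most $-3/4$ otherwise. Below, $v_j\cdot u_j\in\{0,1\}$ denotes the inner product modulo $2$.

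**Algorithm 1. Construction of the list of affine functions.**

Let $\mathcal L_0$ consist of one probe, the zero function, with an empty label. For $j=1,\dots,r$:

1. Choose $H$ larger than $|\ell(z_u)|$ for all $\ell\in\mathcal L_{j-1}$ and all $u$.
2. For each nonzero $v_j\in\mathbb F_2^{a_j}$, form a group. It begins with the masks $4H\psi_I$ for all level-$j$ intervals $I$ on which $v_j\cdot u_j=0$. It continues with a copy of $\mathcal L_{j-1}$, with $v_j$ appended to each probe label.
3. Add a common constant to the functions within each group, so that at every $z_u$ they exceed all functions of earlier groups. Concatenate the groups to obtain $\mathcal L_j$.

**Lemma 3.** *Let $N=\prod_j(\Lambda_j-1)\le2^s-1$. There are points $x_u$ in a $2h$-dimensional linear subspace of $\mathbb R^{2h+1}$ and a list of at most*

$$2^s\Big(1+\sum_{j=1}^r\frac{q_j}{\Lambda_{\le j-1}}\Big)\tag{4}$$

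*distinct public points, all in the unit ball, with the following property. To each of the $N$ tuples $v$ with all digits nonzero there corresponds a distinct index $t(v)$, and the two $N\times N$ matrices*

$$\Big(F_v(x_u)-F_v(x_0)\Big)_{v,u},\qquad F_v(x)=\mathbb 1\{\pi_{t(v)}(x)=t(v)\}\quad\text{or}\quad F_v(x)=\big(y_{\pi_{t(v)}(x)}\big)_{2h+1},$$

*have least singular value at least $2^{s/2-r-1}$. Here $u$ also ranges over tuples with all digits nonzero, and $x_0$ corresponds to the zero tuple.*

**Proof.** Consider a probe labeled $(v_1,\dots,v_j)$ in $\mathcal L_j$, and compare the functions up to and including it at $z_u$. We claim that this probe is the unique maximizer if $\prod_{l\le j}(v_l\cdot u_l)=1$, and that otherwise every maximizer is a mask.

The claim is clear for $j=0$. For the induction step, earlier groups are irrelevant by Step 3, so we ignore them and the common constant. If $v_j\cdot u_j=0$, one new mask has value at least $H$ and exceeds the entire copy of $\mathcal L_{j-1}$. If $v_j\cdot u_j=1$, all new masks have value at most $-3H$, and the induction hypothesis applies. This proves the claim.

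The lengths satisfy $|\mathcal L_j|\le\Lambda_j(q_j+|\mathcal L_{j-1}|)$. Dividing by $\Lambda_{\le j}$ and summing gives (4).

Next we pass to Euclidean distances, using the standard fact that maximization diagrams of affine functions are power diagrams [22], and hence sections of Voronoi diagrams. The claim consists of finitely many strict inequalities, so we may perturb the functions to make them distinct. Rescale the coordinates so that $\|z_u\|\le1$, and write the $i$-th function of $\mathcal L_r$ as $\ell_i(z)=\langle\alpha_i,z\rangle+\beta_i$. For small $\tau>0$, set

$$x_u=(z_u,0),\qquad y_i=\Big(\tau\alpha_i,\ \pm\sqrt{\tfrac14-\tau^2\|\alpha_i\|^2-2\tau\beta_i}\Big),$$

with the plus sign for probes and the minus sign for masks. The $y_i$ are distinct and lie in the unit ball, and

$$\|x_u-y_i\|^2=\|z_u\|^2+\tfrac14-2\tau\ell_i(z_u).$$

So nearest points correspond to maximizing functions.

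Let $t(v)$ be the position of probe $v$. Record $0$ is held by a mask at every probe time. Hence the first matrix is exactly

$$A=H_1\otimes\dots\otimes H_r,\qquad H_j=(v_j\cdot u_j)_{v_j,u_j\ne0}.$$

A nonzero linear form on $\mathbb F_2^{a_j}$ equals $1$ on half of the vectors. Two distinct nonzero forms both equal $1$ on a quarter of them. Therefore $H_jH_j^\top=\frac{\Lambda_j}4(I+\mathbf 1\mathbf 1^\top)$, and the least singular value of $A$ is at least $\prod_j(\sqrt{\Lambda_j}/2)=2^{s/2-r}$.

As $\tau\to0$, the last coordinates of probes and masks tend to $1/2$ and $-1/2$. So the second matrix tends to $A$, and a small enough $\tau$ completes the proof. ∎

### 4.2 Lower Bounds on the Noise

The next step is the usual linear reconstruction argument [11; 12].

**Lemma 4.** *Let $\varepsilon\le1$, $\delta\le\varepsilon/20$ and $n\ge N/\varepsilon$. Let $E$ begin with the list of Lemma 3, and let $T$ contain every $t(v)$. Then every $(\varepsilon,\delta)$-DP release of the weights alone, or of the means alone, has noise level at least $2^{s/2-r}/24$.*

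**Proof.** Let $g=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and draw $\zeta$ uniformly from $\{0,1\}^N$. For each $u$ with all digits nonzero, put $g$ records at $x_u$ if $\zeta_u=1$ and at $x_0$ otherwise. Fix the other $n-gN$ records arbitrarily.

Let $B$ be the appropriate matrix of Lemma 3. After multiplication by $n$, the corresponding $N$ target coordinates equal $gB\zeta+o$ for a fixed vector $o$. Let $Y$ be their release, also multiplied by $n$, and set $\hat\zeta=(gB)^{-1}(Y-o)$.

Changing $\zeta_u$ changes $g$ records, and $g\varepsilon\le1$. Applying Definition 1 $g$ times gives

$$\mathbb P(\hat\zeta_u\ge\tfrac12\mid\zeta_u=1)\le e\,\mathbb P(\hat\zeta_u\ge\tfrac12\mid\zeta_u=0)+e/20.$$

So the two error probabilities of this test sum to at least $1/e-1/20>0.3$. Hence $\mathbb E(\hat\zeta_u-\zeta_u)^2\ge0.3/8>1/36$, and

$$\mathbb E\|Y-gB\zeta-o\|^2\ge g^2\big(2^{s/2-r-1}\big)^2N/36.$$

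For some $\zeta$, some coordinate of $Y$ therefore has root mean squared error at least $g\,2^{s/2-r}/12\ge2^{s/2-r}/(24\varepsilon)$. ∎

Each digit costs a factor of two, so we want few digits while keeping (4) small. With one parabola, the balance is about $\sqrt{\log m}$ digits. With two parabolas, the digit lengths can grow like the Fibonacci numbers, and $O(\log\log m)$ digits suffice.

**Proposition 3.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon/20$. In each case below, for all sufficiently large $m$, there is a list of $m$ public points on which every $(\varepsilon,\delta)$-DP release of the weights alone, or of the means alone, has at least the stated noise level.*

*(a) Let $d=2$, $p=3$, and fix $\eta\in(0,1)$. If $1\le k\le m^{1-\eta}$ and $n\ge k/\varepsilon$, the bound is $c_\eta\sqrt k$ for a suitable $T$ of size $k$.*

*(b) If $d=2$, $p=3$, $T=[m]$ and $n\ge m/\varepsilon$, the bound is $\sqrt m\,e^{-C\sqrt{\log m}}$.*

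*(c) If $d=4$, $p=5$, $T=[m]$ and $n\ge m/\varepsilon$, the bound is $c\sqrt m/\log^{3/2}m$.*

**Proof.** In each case we make (4) at most $m$, append arbitrary distinct public points to reach length $m$, and apply Lemma 4.

(a) Take $h=1$, so that $q_j/\Lambda_{\le j-1}=\Lambda_j$. Let $s=\lfloor\log_2(k+1)\rfloor$ and $r=\min\{s,\lceil1/\eta\rceil\}$, and split $s$ into $r$ parts as evenly as possible. Then $a_j\le\eta s+1$, so (4) is at most $C_\eta k^{1+\eta}\le C_\eta m^{1-\eta^2}\le m$. There are $N\le k$ probe times, which we extend to a set $T$ of size $k$. Finally, $2^{s/2-r}\ge c_\eta\sqrt k$.

(b) Take $h=1$ and $r=\lceil\sqrt s\rceil$, and split $s$ evenly. Then $a_j\le r$, so (4) is at most $2^s(1+r2^r)\le2^{s+2r}$. The largest $s$ with $s+2r\le\log_2m$ equals $\log_2m-O(\sqrt{\log m})$, which gives the bound.

(c) Take $h=2$, and let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers. Set $a_1=1$ and $a_j=f_{j-1}$ for $j\ge2$. By induction, $q_j=2^{f_j}$ and $\Lambda_{\le j}=2^{f_{j+1}}$ for $j\ge1$. Thus $q_1=2$, and $q_j=\Lambda_{\le j-1}$ for $j\ge2$.

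Given $s$, take the least $r\ge1$ with $f_{r+1}\ge s$, and decrease $a_r$ until the digit lengths sum to $s$. It remains positive, and (4) is at most $2^s(r+2)$. Since $s\ge f_r\ge\big(\frac{1+\sqrt5}2\big)^{r-2}$, we have $2^r\le4s^{1.45}$. The largest $s$ with $2^s(r+2)\le m$ satisfies $2^s\ge cm/\log\log m$. Therefore

$$2^{s/2-r}\ge\frac{c\sqrt m}{(\log m)^{1.45}\sqrt{\log\log m}}\ge\frac{c\sqrt m}{\log^{3/2}m}.\qquad∎$$

These lower bounds persist when the sample space or the ambient space is enlarged. Propositions 1–3 therefore give the table in Section 1, and its last two rows hold for the means as well.

## 5 Applications

### 5.1 Sorting by Weight

Algorithm 2 of [1] orders the public points by decreasing noisy weight. This rule can produce our hard lists.

**Proposition 4.** *Let $\mathcal X$ be the whole unit ball of $\mathbb R^3$ in cases (a) and (b), or of $\mathbb R^5$ in case (c). Let $\Delta$ be a positive integer, and let $n\ge2m^2(\lceil m/\varepsilon\rceil+\Delta)$. Then Proposition 3 holds even if accuracy is required only on datasets satisfying*

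$$w_{m,i}(D)-w_{m,i+1}(D)\ge\Delta/n\qquad(1\le i<m).$$

**Proof.** Let $\Gamma=\lceil m/\varepsilon\rceil+\Delta$. In Lemma 4, put $(m-i)\Gamma$ of the fixed records at $y_i$ for each $i$, and any remaining fixed records at $y_1$. There are at most $m/\varepsilon$ variable records, so every dataset used in that proof has the required gaps. ∎

If the sorting step has budget $\varepsilon_1$ and $\Delta\ge C\varepsilon_1^{-1}\log m$, a union bound shows that its Laplace noise preserves this order with probability at least $1-1/m$.

### 5.2 Shuffling the Order

A curator who is free to change the order slightly can do much better. The following statement combines the classical count of records in a random permutation with the dyadic decomposition of [8; 9].

**Proposition 5.** *Given any list, permute each block $\{2^j,\dots,2^{j+1}-1\}\cap[m]$ independently and uniformly. Each new prefix of length $t$ contains the first $\lfloor t/2\rfloor$ original points. With probability at least $1-1/m$, the weights and means of all new prefixes have an $\varepsilon$-DP release with noise level at most $Cd\log^{5/2}m$.*

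**Proof.** If $2^j\le t<2^{j+1}$, the prefix contains the first $2^j-1\ge\lfloor t/2\rfloor$ original points.

Fix a pattern of distance comparisons for $x$, and break its ties arbitrarily before shuffling. Let $\rho(x)$ count the indices $t$ with $\pi_t(x)=t$ in the new order. The $i$-th point of a block can be counted only if it ranks first among the first $i$ points of that block. These ranking events are independent and have probabilities $1/i$. There are at most $L$ blocks, so $\mathbb E\,2^{\rho(x)}\le(m+1)^L$. Markov's inequality and a union bound over the $m^{2d}$ patterns give $\max_x\rho(x)\le CdL^2$ with probability at least $1-1/m$.

Start the sequence $\Phi(\pi_t(x))$ at the zero vector for $t=0$. Each term is a sum of at most $L$ increments over dyadic intervals. At most $L\rho(x)$ of all the dyadic increments are nonzero, and each has norm at most $2\sqrt2$. This factorization gives $\gamma_2(W_{[m]})\le C\sqrt d\,L^2$, and Lemma 1 applies. ∎

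### 5.3 Discrepancy of Insertion Cells

Our bounds also have a purely geometric form. The discrepancy of a set system on a finite point set is the minimum, over two-colorings of the points, of the largest color imbalance in a set.

**Proposition 6.** *Insert $m$ sites into a Euclidean Voronoi diagram in $\mathbb R^3$, and record the cell of each site at the time of its insertion. The largest discrepancy of these $m$ cells, over all lists of sites and all finite point sets, is $\sqrt m\,e^{-\Theta(\sqrt{\log m})}$.*

**Proof.** By scaling, assume that all points lie in the unit ball. For any matrix with $m$ rows, the hereditary discrepancy, which is the largest discrepancy of a subset of columns, lies between $c\gamma_2/\log m$ and $C\gamma_2\sqrt{\log m}$ [14]. The incidence matrix of the cells is a submatrix of $W_{[m]}$, so Proposition 2 gives the upper bound.

For the list in Proposition 3(b), the incidence matrix contains the $N\times N$ matrix $A$ of Lemma 3. The norm $\gamma_2(A)$ is at least the sum of the singular values of $A$ divided by $N$ [14]. This is at least $2^{s/2-r}$, which gives the lower bound. ∎

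## 6 Discussion and Conclusion

Our lower bounds apply to releasing the weights or means of a whole family of candidate subsets, which is what the budget of Step 4 in [1] pays for. They measure error against the noiseless hybrid quantities. They do not bound the error in estimating a population parameter, where the bias may dominate. They also do not apply to a procedure that reveals only one winning candidate, for which private selection [23] is available. We make no claim about the running time of the mechanism in Lemma 1.

The classification is by the dimension $d$ of the private sample space. If both datasets range over the same ball of $\mathbb R^p$, it covers $p=1$, $p=3$ and every $p\ge5$. Our examples for $d=2$ and $d=4$ use one extra dimension for the public points, so $p=2$ and $p=4$ remain open. For $p=4$ the noise is $m^{1/2-o(1)}$, but we do not know which of the two finer rates holds. We have also not determined the constant in $e^{-\Theta(\sqrt{\log m})}$.

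In conclusion, the factor $k$ from splitting the budget over nested public subsets can be reduced to about $\sqrt k$. In the worst case, neither nesting nor dimension three permits a smaller exponent. Shuffling the public list within doubling blocks reduces the noise to polylogarithmic in every fixed dimension.
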